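\documentclass[aps,preprint,groupedaddress]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}

\begin{document}

\title{Local hubs shift the information cascade transition:\\
the least critical point over all sampling networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study sequential voting by herders, who appear with probability $p$ and follow the majority of $r=2n+1\ge3$ earlier voters, and by independents, who are correct with probability $q\in(1/2,1)$. By an information cascade we mean that separated long-run values of the correct ratio occur with positive probability. On random graphs and on Barab\'asi--Albert networks, the cascade transition lies at the mean-field point $p_c$. We determine how far a network can lower this point. Consider all sampling networks, in which each voter draws references independently from a prescribed distribution, and assume that the weight of every fixed voter tends to zero. We prove that the least critical point in this class is
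\[
p_*=\frac{2q}{2q+A-1},\qquad A=\frac{(2n+1)!}{4^n(n!)^2},
\]
which is strictly smaller than $p_c$. For $p\le p_*$, every such network forgets its first votes. For each $p\in(p_*,1)$, a network with bounded expected degrees has a cascade. The supremum of the order parameter over the class vanishes at $p_*$ with exponent $1/2$. At fixed $q$, $p_*=O(r^{-1/2})$, whereas $p_c\ge1-1/(2q)$. The shift is produced by local hubs, whose occasional wrong votes cancel the bias of the independents inside a community. For networks with fixed, distinct references and finite degrees, we prove that the least critical point is at most $p_*$ and tends to $2/(r+1)$ as $q\to1$.
\end{abstract}

\maketitle

\section{Introduction}

A basic question about a statistical model on a network is whether the network moves the critical point. Hubs are the first candidates for such an effect, and scale-free networks \cite{BA} are the usual place to look for it. In this paper, we answer the question for a model of information cascades.

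People often decide by looking at the decisions of others. Early choices can then affect a population forever, which is called an information cascade \cite{BHW}. Hisakado and Mori \cite{HM11} described this phenomenon by a sequential voting model with two types of voters. Independents vote for the correct candidate with probability $q$, and herders follow the majority of the votes they see. When the ratio $p$ of herders is small, the correct ratio has a deterministic limit. When $p$ is large, the limit is random and remains correlated with the first vote. The two regimes are the one-peak and two-peak phases.

The dependence of this transition on the network was examined in \cite{HM16} for the random graph, the Barab\'asi--Albert (BA) model, and fitness models. Hisakado, Nakayama, and Mori \cite{HNM} then considered a family in which one parameter $\omega$ controls the size of the hubs. Except for the one-dimensional lattice, which has no transition, all these networks were found to have the mean-field critical point $p_c$. The conclusion of \cite{HM16} was that networks affect the speed of convergence but not the cascade transition. In \cite{HNM}, hubs were also found to enlarge the gap at $p_c$ and to reduce the performance.

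Rigorous results point in the same direction. Mean-field equations govern generalized urns \cite{HLS}, preferential attachment \cite{AMR}, and majority rules with symmetric noise on random directed acyclic graphs \cite{MMP,BDL}. They also give the threshold of majority dynamics with one-sided bias on all graphs of superlogarithmic minimum degree \cite{CMQR}.

We show that the critical point can nevertheless be lowered for every $q\in(1/2,1)$, and we find its exact minimum $p_*$ over all sampling networks without a permanent hub. The mechanism is as follows. The bias of the independents acts as an external field, which destroys the second equilibrium for $p<p_c$. Suppose that a community gives a fixed share of its attention to one leader. When the leader happens to be wrong, this share cancels the field, and the community amplifies small differences in what it sees. A population made of many such communities can sustain two different correct ratios. The matching lower bound comes from a contraction inequality that holds conditionally on the whole history of the upper process in a monotone coupling. It requires no concentration and no tree-like structure.

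Several ingredients come from earlier work. Amplifiers made of noisy majority gates, and the use of a constant input to change such a gate, go back to von Neumann \cite{vN}; see also \cite{SWH}. Monotone coupling and concentration in growing layers were used for symmetric noise in \cite{MMP}. Monotonicity of $F(z)/z$ is a classical criterion for uniqueness of the fixed point of a deterministic map \cite{Kr}. Here we show that this criterion survives arbitrary sampling weights, and that it is sharp for the voting model because the errors of the voters supply the constant inputs.

The paper is arranged as follows. Sections II and III define the networks and the voting model. Section IV determines the least critical point. Section V treats networks with diffuse attention and the best possible performance. Section VI treats networks with fixed references, and Section VII contains the conclusions. Three lemmas are proved in the Appendices.

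\section{Network}

Voters $t=1,2,\ldots$ arrive one by one. A \emph{sampling network} is a deterministic sequence of probability vectors $\mu_t$ on $\{1,\ldots,t-1\}$, $t\ge2$. Voter $t$ draws $r=2n+1\ge3$ references independently from $\mu_t$, with overlaps allowed. We regard $\mu_t(i)$ as the share of attention that $t$ gives to $i$.

If everybody referred to voter 1 forever, the first vote would be remembered for a trivial reason. We exclude such permanent hubs and call the network \emph{admissible} if
\begin{equation}
\lim_{t\to\infty}\mu_t(i)=0\qquad\mbox{for every }i.
\label{adm}
\end{equation}
This condition is similar to that of expanding observations in \cite{ADLO}. We use it through the following consequence: for every bounded sequence $(a_i)$,
\begin{equation}
\limsup_{t\to\infty}\sum_i\mu_t(i)a_i\le\limsup_{i\to\infty}a_i.
\label{avg}
\end{equation}

There are two ways to measure hubs. The expected number of references to voter $i$ is $r\sum_t\mu_t(i)$. We say that the network has \emph{bounded expected degrees} if this is bounded in $i$. The concentration of the attention of voter $t$ is
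\[
\chi_t=\sum_i\mu_t(i)^2 .
\]
A network can have very large degrees although $\chi_t\to0$. It can also have bounded expected degrees although $\chi_t$ does not vanish. We use the term \emph{local hub} for a voter who holds a non-vanishing share of the attention of a community.

The random graph is the case $\mu_t(i)=1/(t-1)$. Prescribed aging kernels, memory windows, spatial weights, and community structures are also sampling networks. Random weights that are independent of the voting randomness can be handled by conditioning on them. This applies to the sequential version of the BA model, through its P\'olya urn representation \cite{BBCS}. Networks with fixed and distinct references are considered in Section VI.

\section{Voting Model}

Throughout, $0\le p<1$ and $1/2<q<1$. We write $X_t=1$ if voter $t$ is correct and $X_t=0$ otherwise. Voter 1 is an independent. Each later voter is a herder with probability $p$ and an independent otherwise. An independent is correct with probability $q$, and a herder follows the majority of the $r$ references. All these random choices are independent.

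The correct ratio and the ratio perceived by voter $t$ are
\[
Z(t)=\frac1t\sum_{i\le t}X_i,\qquad \hat Z_t=\sum_{i<t}\mu_t(i)X_i .
\]
Then $\Prob(X_t=1\mid X_1,\ldots,X_{t-1})=F(\hat Z_t)$, where
\begin{equation}
F(z)=(1-p)q+p\,\pi(z),\qquad \pi(z)=A\int_0^z[4x(1-x)]^n dx,\qquad A=\frac{(2n+1)!}{4^n(n!)^2}.
\label{F}
\end{equation}
Here $\pi(z)$ is the probability that a binomial variable with parameters $r$ and $z$ exceeds $r/2$. It satisfies $\pi(1-z)=1-\pi(z)$, is strictly concave on $[1/2,1]$, and has $\pi'(1/2)=A>1$.

We realize the model with independent uniform variables $U_t$ on $[0,1]$:
\begin{equation}
X_t=\mathbf 1\{U_t\le F(\hat Z_t)\}.
\label{cpl}
\end{equation}
Since $F$ is increasing, two copies with the same $U_t$ and ordered initial votes remain ordered. We call this the monotone coupling.

The influence of the first $k$ votes is
\[
C_k(t)=\E[X_t\mid X_1=\cdots=X_k=1]-\E[X_t\mid X_1=\cdots=X_k=0].
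\]
The long-time value of $C(t)=C_1(t)$ is the order parameter of \cite{HM16,HNM}. We say that a network \emph{forgets} if $C_k(t)\to0$ for every $k$. We say that it has a \emph{cascade} if there are $y_-<y_+$ such that
\begin{equation}
\Prob\Big(\limsup_t Z(t)\le y_-\Big)>0,\qquad \Prob\Big(\liminf_t Z(t)\ge y_+\Big)>0.
\label{casc}
\end{equation}
When $Z(t)$ converges almost surely, this means that its limit $Z_\infty$ is not constant. We do not require $y_-<1/2$.

A network that forgets has no cascade. Indeed, assume Eq.~(\ref{casc}) and let $\epsilon=(y_+-y_-)/4$. By L\'evy's zero--one law, there are $k$ and configurations $x,x'$ of the first $k$ votes that give the first and the second event, respectively, conditional probability at least $1-\epsilon$. The monotone coupling and Fatou's lemma give
\[
\liminf_t\frac1t\sum_{i\le t}C_k(i)\ge\liminf_t\big(\E[Z(t)\mid x']-\E[Z(t)\mid x]\big)\ge y_+-y_--2\epsilon>0 .
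\]

Finally, we recall the mean-field picture. Since $F(1/2)>1/2$ and $F(1)<1$, concavity gives a unique fixed point $z_+$ of $F$ in $[1/2,1]$, the good equilibrium. Since $F(z)-z=q-z-p(q-\pi(z))$, another fixed point first appears at
\begin{equation}
p_c=\min_{0\le z\le1/2}\frac{q-z}{q-\pi(z)},\qquad 1-\frac1{2q}\le p_c<1.
\label{pc}
\end{equation}
For $p<p_c$, we have $F(z)>z$ on $[0,z_+)$. For $p>p_c$, we have $F(a)<a$ for some $a<1/2$. In all cases, $F(z)<z$ on $(z_+,1]$.

\section{Voting Model on Networks}

\subsection{The least critical point}

We define
\begin{equation}
p_*=\frac{2q}{2q+A-1},\qquad
\Delta=\frac{p(A-1)}2-(1-p)q=\frac{2q+A-1}{2}\,(p-p_*),
\label{pstar}
\end{equation}
and write $x_+=\max(x,0)$ when $x$ is $\Delta$ or an expression in parentheses.

\begin{theorem}\label{main}
Let $r=2n+1\ge3$, $1/2<q<1$, and $0\le p<1$. There are constants $K_1,K_2>0$, depending only on $r$ and $q$, such that the following hold.

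(a) For every admissible sampling network and every $k$,
\[
\limsup_{t\to\infty}C_k(t)\le K_2\sqrt{(p-p_*)_+}.
\]
In particular, for $p\le p_*$ every such network forgets and has no cascade.

(b) For each $p>p_*$, there is an admissible sampling network with bounded expected degrees on which $Z(t)$ converges almost surely to a non-constant limit with finitely many values. On this network, $\inf_tC(t)>0$ and
\[
\lim_{t\to\infty}\frac1t\sum_{i\le t}C(i)\ge K_1(1-p)\sqrt{p-p_*}.
\]

(c) There is one admissible sampling network, depending only on $r$, that has a cascade if and only if $p>p_*$, for all $q\in(1/2,1)$ and $p\in[0,1)$.

(d) $p_*<p_c$.
\end{theorem}

For $r=3$, the formula is $p_*=4q/(4q+1)$. At $q=0.6$, the value simulated in \cite{HNM}, it gives $p_*=12/17\simeq0.706$, while $p_c\simeq0.781$. The difference is large when $r$ is large. Since $A=\prod_{j=1}^n(1+1/(2j))\ge\sqrt{n+1}$, we have $p_*\le2/\sqrt{n+1}$, whereas $p_c\ge1-1/(2q)$.

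By (a) and (b), the supremum of $\limsup_tC(t)$ over admissible sampling networks is of exact order $(p-p_*)^{1/2}$ as $p\downarrow p_*$. By (a), the order parameter of the network in (c) vanishes continuously at its critical point. This differs from the discontinuous transition found for $q>1/2$ in \cite{HNM}.

\subsection{One-peak phase: proof of (a) and (d)}

The difference $\hat Z^+_t-\hat Z^-_t$ between two coupled copies can be expanded by $F$ when $pA>1$. We therefore study the relative difference. The following inequality is proved in Appendix A.

\begin{lemma}\label{ratio}
If $p\le p_*$, then $F(z)/z$ is strictly decreasing on $(0,1]$. Moreover, there is $\gamma\in(0,1/3)$, depending only on $r$, such that for all $p$ and all $x,z\in[0,1]$,
\[
1-\frac{F((1-x)z)}{F(z)}\le\psi(x),\qquad
\psi(x)=\Big(1+\frac{\Delta_+}{F(0)}\Big)x-p\gamma x^3 .
\]
\end{lemma}

At $p=p_c$, the function $F$ has two positive fixed points, so $F(z)/z$ is not strictly decreasing. This proves (d).

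We turn to (a). The case $p=0$ is trivial, so let $p>0$. The function $\psi$ is nonnegative, increasing, and concave on $[0,1]$. Let $X^+\ge X^-$ be the coupled processes whose first $k$ votes are all 1 and all 0. Let $\mathcal G_T$ be the $\sigma$-field generated by $X^+_1,\ldots,X^+_T$.

By Eq.~(\ref{cpl}), prescribing $X_1^+,\ldots,X_T^+$ amounts to restricting each $U_t$, $k<t\le T$, to an interval determined by the prescribed values up to time $t$. Hence these $U_t$ are conditionally independent given $\mathcal G_T$. If $X^+_t=1$, then $U_t$ is conditionally uniform on $[0,F(\hat Z_t^+)]$. It follows that
\[
d_t=\E[X_t^+-X_t^-\mid\mathcal G_T]
\]
does not depend on $T\ge t$. It satisfies $0\le d_t\le X^+_t$ and $\E d_t=C_k(t)$. Since $\hat Z_t^-$ is a function of the $U_i$ with $i<t$, we obtain for $t>k$
\begin{equation}
d_t=X_t^+\;\E\left[1-\frac{F(\hat Z^-_t)}{F(\hat Z^+_t)}\,\middle|\,\mathcal G_t\right].
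\label{dt}
\end{equation}
On the event $\hat Z_t^+>0$, we apply Lemma \ref{ratio} with $z=\hat Z_t^+$ and $x=1-\hat Z_t^-/\hat Z_t^+$, and then Jensen's inequality:
\begin{equation}
d_t\le\psi\left(\frac{\sum_i\mu_t(i)\,d_i}{\sum_i\mu_t(i)\,X_i^+}\right).
\label{key}
\end{equation}
Because $d_i=0$ whenever $X_i^+=0$, the argument of $\psi$ is an average of earlier values $d_i$, whatever the network and the history may be.

Let $\ell\in[0,1]$ be the infimum of those $a\ge0$ for which $\E(d_t-a)_+\to0$. Then $\E(d_t-\ell)_+\to0$ as well. By Eq.~(\ref{avg}),
\[
\rho_t=\sum_i\mu_t(i)(d_i-\ell)_+
\]
tends to zero in $L^1$. Since $d_i\le\ell X_i^++(d_i-\ell)_+$, the numerator in Eq.~(\ref{key}) is at most $\ell\hat Z_t^++\rho_t$. Fix $\eta\in(0,1)$. Using Eq.~(\ref{key}) when $\hat Z_t^+\ge\eta$ and Eq.~(\ref{dt}) otherwise, we have
\[
d_t\le\max\left\{\psi\big(\min(1,\ell+\rho_t/\eta)\big),\ 1-\frac{F(0)}{F(\eta)}\right\}.
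\]
The right side converges in probability to $\max\{\psi(\ell),1-F(0)/F(\eta)\}$. By the definition of $\ell$, this constant is at least $\ell$. Letting $\eta\downarrow0$ gives $\ell\le\psi(\ell)$. Therefore
\[
\limsup_tC_k(t)\le\ell\le\sqrt{\frac{\Delta_+}{\gamma\,p(1-p)q}} .
\]
This proves (a) for $p\le(1+p_*)/2$. For larger $p$, it follows from $C_k(t)\le1$ after increasing $K_2$. \qed

\subsection{Cascade phase: proof of (b)}

Let $p>p_*$. We first construct a community with a local hub, and then assemble many copies of it.

\emph{Cancelling the field.} Put $x_0=F(1/2)$ and $\alpha=1/(2x_0)\in(1/2,1)$. Suppose that a voter gives weight $1-\alpha$ to a leader with vote $b\in\{0,1\}$, and weight $\alpha$ to a large group whose members all perceived the ratio $u$. This voter perceives approximately
\[
T_b(u)=\alpha F(u)+(1-\alpha)b .
\]
For a wrong leader,
\begin{equation}
T_0(u)=\frac12+\alpha p\Big(\pi(u)-\frac12\Big),\qquad 1-\frac1{\alpha pA}=\frac{2\Delta}{pA}>0 .
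\label{T0}
\end{equation}
This is the map of the symmetric model, and its slope $\alpha pA$ at $1/2$ exceeds 1. By symmetry and concavity, it has exactly three fixed points, $1/2$ and $1/2\pm\delta$ with $\delta>0$. Orbits starting above or below $1/2$ converge to $1/2+\delta$ or $1/2-\delta$, respectively. Note that $F(1/2\pm\delta)=x_0\pm\delta/\alpha$. By Bernoulli's inequality,
\[
\delta=\alpha pA\int_0^\delta(1-4v^2)^ndv\ge\alpha pA\,\delta\Big(1-\frac{4n\delta^2}3\Big).
\]
Together with Eq.~(\ref{T0}), this gives
\begin{equation}
\delta^2\ge\frac{3\Delta}{2nA}.
\label{delta}
\end{equation}

For a correct leader, $T_1(1/2)>1/2$ and $T_1(1)<1$. By concavity, $T_1$ has one fixed point $\bar u$ in $[1/2,1]$, which attracts this interval. By monotonicity, every orbit of $T_1$ in $[0,1]$ has upper limit at most $\bar u$. Since $T_1\ge T_0$, we have $\bar u\ge1/2+\delta$. Thus $x_1=F(\bar u)$ satisfies $x_0+\delta/\alpha\le x_1<1$.

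\emph{Placing the threshold.} By the intermediate value theorem, there is $s\in[x_0,x_1]\subset(1/2,1)$ such that
\begin{equation}
s=F(s)\,x_1+(1-F(s))\,x_0 .
\label{s}
\end{equation}
We set
\[
\lambda=\frac1{2s},\qquad\kappa=(1-F(s))\,\delta,\qquad y_\pm=s\pm\kappa .
\]
The numbers $s\pm\kappa/\alpha$ are convex combinations of $x_1$ and $F(1/2\pm\delta)$. Hence they lie in $(0,1)$, and so do $y_\pm$.

\emph{The community.} A community consists of one leader followed by $L$ layers of $W$ voters. It is attached to a pool of earlier voters. Weight given to the pool or to a layer is spread uniformly over its members.
\begin{itemize}
\item The leader gives weight 1 to the pool.
\item A voter in layer 1 gives weight $\lambda$ to the pool and $1-\lambda$ to the leader.
\item A voter in layer $j\ge2$ gives weight $\alpha$ to layer $j-1$ and $1-\alpha$ to the leader.
\end{itemize}
Let $G(y)$ be the expected correct ratio of the $1+LW$ members when the correct ratio of the pool is $y$. It is a nondecreasing polynomial with values in $(0,1)$.

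The leader is correct with probability $F(y)$. Condition on the vote $b$ of the leader and let $W\to\infty$. By the law of large numbers and induction on $j$, the correct ratio of layer $j$ converges in probability to $F(u_j)$, where
\[
u_1=\lambda y+(1-\lambda)b,\qquad u_{j+1}=T_b(u_j).
\]
For $y=y_+$, we have $u_1>1/2$ for both values of $b$. Using $F(y_+)\ge F(s)$ and Eq.~(\ref{s}),
\[
\lim_{L\to\infty}\lim_{W\to\infty}G(y_+)=F(y_+)x_1+(1-F(y_+))\Big(x_0+\frac\delta\alpha\Big)\ge s+\frac\kappa\alpha>y_+ .
\]
For $y=y_-$, we have $u_1<1/2$ when $b=0$, and hence
\[
\limsup_{L\to\infty}\lim_{W\to\infty}G(y_-)\le F(y_-)x_1+(1-F(y_-))\Big(x_0-\frac\delta\alpha\Big)\le s-\frac\kappa\alpha<y_- .
\]
We can therefore fix finite $L$, $W$, and $\eta>0$ such that
\begin{equation}
G(y_-)<y_--2\eta,\qquad G(y_+)>y_++2\eta .
\label{bist}
\end{equation}

\emph{The population.} Generation 0 is voter 1. Generation $g\ge1$ consists of $Ng$ communities, each of which uses the whole of generation $g-1$ as its pool. Each voter receives weight from finitely many others, so the network is admissible. Voter 1 receives total weight at most $N(1+W)$. Every other voter receives at most $LW$ from its own community and at most 2 from the next generation. Thus the expected degrees are bounded.

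Let $Y_g$ be the correct ratio of generation $g$. Given the earlier generations, the communities of generation $g$ are independent. The following lemma, proved in Appendix B, applies with $M=0$.

\begin{lemma}\label{gen}
Let $G:[0,1]\to(0,1)$ be a nondecreasing polynomial. Suppose that, given the past, $Y_g$ is the mean of $Ng$ independent $[0,1]$-valued variables, and that its conditional expectation differs from $G(Y_{g-1})$ by at most $M/(Ng)$. Then $Y_g$ converges almost surely to one of the finitely many fixed points of $G$.

Suppose also that Eq.~(\ref{bist}) holds and that $N$ exceeds a constant depending only on $\eta$ and $M$. If $Y_0\le y_-$, then with probability at least $3/4$ we have $Y_g\le y_-$ for all $g$. If $Y_0\ge y_+$, then with probability at least $3/4$ we have $Y_g\ge y_+$ for all $g$.
\end{lemma}

Fix such an $N$. Generation $g$ is a fraction $O(1/g)$ of the voters up to that generation, so $Z(t)\to Z_\infty=\lim_gY_g$ almost surely. Couple the processes with $X_1=1$ and $X_1=0$. With probability at least $1/2$,
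\begin{equation}
Y_g^-\le y_-<y_+\le Y_g^+\qquad\mbox{for all }g.
\label{sep}
\end{equation}
Hence $Z_\infty$ is not constant, and
\[
\lim_t\frac1t\sum_{i\le t}C(i)=\E[Z^+_\infty-Z^-_\infty]\ge\kappa\ge(1-p)(1-q)\,\delta .
\]
With Eq.~(\ref{delta}), this is the required lower bound.

It remains to bound $C(t)$ itself. Let $G_j(y)$ be the probability that a voter in layer $j$ is correct, where $j=0$ denotes the leader. Each $G_j$ is strictly increasing, by induction on $j$. Indeed, in the monotone coupling of two different values of $y$, the perceived ratios are ordered and have different means, and $F$ is strictly increasing. By Eq.~(\ref{sep}),
\[
C(t)\ge\frac12\min_{0\le j\le L}\big(G_j(y_+)-G_j(y_-)\big)>0
\]
for all $t$. This proves (b). \qed

\subsection{One network for all parameters: proof of (c)}

Keep the weights of a network from (b) fixed and vary $(p,q)$. Then $G$ is a polynomial in $(y,p,q)$. Thus Eq.~(\ref{bist}), and with it Eq.~(\ref{sep}), remains valid on an open neighborhood of the original parameters. Countably many such neighborhoods cover the region $1/2<q<1$, $p_*<p<1$. Let $\mathcal N_1,\mathcal N_2,\ldots$ be the corresponding networks.

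Place the $m$-th voter of $\mathcal N_j$ at time $2^{j-1}(2m-1)$. For $j\ge2$, let the first voter of $\mathcal N_j$ give weight 1 to voter $2^{j-1}-1$. Each voter receives weight from finitely many others, so the combined network is admissible. For all parameters, Lemma \ref{gen} shows that the correct ratio within $\mathcal N_j$ has an almost sure limit $Z^{(j)}_\infty$. Therefore
\[
Z(t)\to Z_\infty=\sum_{j\ge1}2^{-j}Z_\infty^{(j)}.
\]

Let $p>p_*$, and choose $j$ whose neighborhood contains $(p,q)$. Since $F$ is strictly increasing, induction gives $C(t)>0$ for every $t$. In the coupling of $X_1=1$ with $X_1=0$, the first votes of $\mathcal N_j$ therefore differ with positive probability. Given this event, the two values of $Z_\infty^{(j)}$ differ with probability at least $1/2$. All other terms of the sum are ordered. Hence $\E Z^+_\infty>\E Z^-_\infty$, and there is a cascade. For $p\le p_*$ there is none, by (a). \qed

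\section{Diffuse Attention and Performance}

\subsection{Networks without local hubs}

The next result shows that concentrated attention is necessary for a cascade below $p_c$. Large degrees alone do not suffice. The proof is a standard concentration argument, of the kind used for dense graphs in \cite{CMQR}.

\begin{theorem}\label{diffuse}
Consider an admissible sampling network.

(a) If $\chi_t\to0$ and $p<p_c$, then the network forgets and $Z(t)\to z_+$ in probability.

(b) If $\chi_t\log t\to0$ and $p>p_c$, then it has a cascade with $y_-<1/2<y_+$.
\end{theorem}

\begin{proof}
Fix the first $k$ votes. For $t>k$,
\begin{equation}
\hat Z_t=\sum_{i\le k}\mu_t(i)X_i+\sum_{k<i<t}\mu_t(i)F(\hat Z_i)+S_t,
\label{dec}
\end{equation}
where $S_t=\sum_{k<i<t}\mu_t(i)(X_i-F(\hat Z_i))$ is a sum of martingale differences. We have $\E S_t^2\le\chi_t$, and Azuma's inequality gives $\Prob(|S_t|>\eta)\le2\exp(-\eta^2/(2\chi_t))$. By the strong law for bounded martingale differences, $Z(t)-t^{-1}\sum_{k<i\le t}F(\hat Z_i)\to0$ almost surely.

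(a) If $(a-\hat Z_t)_+\to0$ in $L^1$, then Eqs.~(\ref{adm}), (\ref{avg}), and (\ref{dec}) give $(F(a)-\hat Z_t)_+\to0$ in $L^1$. We start from $a=0$, whose iterates increase to $z_+$. The same argument from above starts from $a=1$. Thus $\hat Z_t\to z_+$ in $L^1$, whatever the first $k$ votes are, and both assertions follow.

(b) Choose $y_-<1/2<y_+$ and $\eta>0$ with $F(y_-)\le y_--\eta$ and $F(y_+)\ge y_++\eta$. The bounds on $\Prob(|S_t|>\eta)$ are summable and do not depend on $k$. For large $k$, we therefore have $|S_t|\le\eta$ for all $t>k$ with positive probability. If the first $k$ votes are 0, induction in Eq.~(\ref{dec}) gives $\hat Z_t\le y_-$ on this event, so $\limsup Z(t)\le y_-$. If they are 1, we obtain $\liminf Z(t)\ge y_+$ in the same way.
\end{proof}

\subsection{The best performance}

In \cite{HNM}, networks were also compared by their expected correct ratio. For this quantity the mean-field value cannot be exceeded.

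\begin{theorem}\label{perf}
On every admissible sampling network, $\limsup_t\E X_t\le z_+$. There is an admissible sampling network on which $Z(t)\to z_+$ almost surely for all $p\in[0,1)$ and $q\in(1/2,1)$.
\end{theorem}

\begin{proof}
Let $X^+$ start from $X_1=1$. Let $X^-$ start from $X_1=0$ and use the same $U_t$, with $F$ replaced by $1-F(1-z)=(1-p)(1-q)+p\pi(z)$. Then $X^-\le X^+$, and $1-X^-$ has the law of $X^+$. Since $\pi'$ is symmetric and unimodal,
\[
\pi(u)-\pi(v)\le2\pi\Big(\frac{1+u-v}2\Big)-1\qquad(0\le v\le u\le1).
\]
The right side is concave in $u-v$, and $\E[\hat Z_t^+-\hat Z_t^-]=2\E\hat Z_t^+-1$. Hence
\[
2\E\pi(\hat Z_t^+)-1=\E[\pi(\hat Z_t^+)-\pi(\hat Z_t^-)]\le2\pi(\E\hat Z_t^+)-1,
\]
so $\E X_t^+\le F(\E\hat Z_t^+)$. By Eq.~(\ref{avg}), $a=\limsup_t\E X_t^+$ satisfies $a\le F(a)$, and thus $a\le z_+$. The first assertion follows from $\E X_t\le\E X_t^+$.

For the second, we build the network in stages after voter 1. Stage $g$ begins with $g$ chains of length $g$. Each chain starts from the last voter before the stage, and each of its members gives weight 1 to the predecessor. These are followed by $g^2$ layers of $g$ voters. The first layer samples the ends of the chains uniformly, and each later layer samples the preceding layer uniformly.

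Along a chain, the probability of a correct vote evolves by $z\mapsto(1-p)q+pz$. The ends are thus conditionally independent, with means within $p^g$ of $q$. Fix a small $\epsilon>0$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely the following holds for all large $g$: the ratio of the ends is within $\epsilon$ of $q$, and the ratio of each layer is within $\epsilon$ of $F$ applied to the preceding ratio.

These ratios stay in $[1/2,1]$, because $q>1/2$ and $F(1/2)>1/2$. On this interval the iterates of $F$ converge uniformly to $z_+$. Given $\epsilon'>0$, we can therefore choose $J$ and then $\epsilon$ so that all layers after the $J$-th have ratios within $\epsilon'$ of $z_+$. Stage $g$ has $g^3+g^2$ voters, of whom $O(g^2)$ belong to the chains or the first $J$ layers. Hence $Z(t)\to z_+$.
\end{proof}

\section{Networks with Fixed References}

One may ask whether the shift of the critical point is caused by overlapping references. It is not. In a \emph{fixed network}, the first $n_0\ge r$ voters are independents, and every later voter $t$ has a deterministic set $R_t$ of $r$ distinct earlier references. We require that each voter belong to finitely many $R_t$. Forgetting and cascades are defined as before, and they exclude each other by the same argument. Let $\bar p(q)$ be the infimum of those $p$ for which some fixed network has a cascade.

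\begin{theorem}\label{fixed}
For $r=2n+1\ge3$ and $1/2<q<1$,
\[
\frac{q}{q+n}\le\bar p(q)\le p_*<p_c,\qquad\mbox{and}\qquad\lim_{q\to1}\bar p(q)=\frac2{r+1}.
\]
\end{theorem}

For the upper bounds, we use formulas. A \emph{formula} is a rooted tree of voters, possibly random but of bounded size. Each of the $r$ reference slots of a voter holds a child in the tree, an input, or a constant 0 or 1. If the inputs are independent with mean $z$, the root is correct with probability $T(z)$, a nondecreasing polynomial. Substituting independent copies of one formula for the inputs of another composes their maps. We call a formula an \emph{amplifier} if $T(a)<a$ and $T(a')>a'$ for some $a<a'$. A network has no constant voters, but Appendix C shows that leaders can replace them.

\begin{lemma}\label{amp}
If an amplifier exists at $(p,q)$, then some fixed network has a cascade at $(p,q)$.
\end{lemma}

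\begin{proof}[Proof of Theorem \ref{fixed}]
For the lower bound, let $k\ge n_0$. We use the coupling in which $X_t=1$ if and only if $U_t\le(1-p)q+p\,\mathrm{maj}(X_i:i\in R_t)$, and define $d_t$ as in Section IV B. The $U_t$ are again conditionally independent given the upper process.

Suppose that $m$ references of $t$ are correct in $X^+$. If $m\le n$, then $d_t=0$. If $m\ge n+1$, a disagreement at $t$ requires $X_t^+=1$, $U_t>(1-p)q$, and a disagreement at $m-n$ or more of these $m$ references. By Markov's inequality and $m/(m-n)\le n+1$,
\[
d_t\le\frac{(n+1)p}{p+(1-p)q}\,\max_{i\in R_t}d_i .
\]
The coefficient is smaller than 1 when $p<q/(q+n)$. Since $\min R_t\to\infty$, we obtain $\|d_t\|_\infty\to0$. As $C_k(t)$ is nondecreasing in $k$, the network forgets.

Next let $p>p_*$. Consider a single voter whose slots independently hold an input with probability $\alpha$ and the constant 0 otherwise. Its map $T(z)=F(\alpha z)$ has the fixed point $x_0$ with slope $\alpha pA>1$. It is an amplifier, so $\bar p(q)\le p_*$.

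Finally, fix $p\in(1/(n+1),1)$. We write maps in terms of the error probability $e=1-z$ and first evaluate them at $q=1$. A voter with $r$ inputs has the map $\Phi(e)=p\pi(e)$. A voter with $n$ constants 0 and $n+1$ inputs has the map
\[
\Psi(e)=p\,[1-(1-e)^{n+1}].
\]
This map is strictly concave with $\Psi(0)=0$ and $\Psi'(0)>1$, so its iterates converge from every $e>0$ to a fixed point $e_\infty>0$. Put $e_2=e_\infty/2$ and choose $j$ with $\Psi^j(\Phi(e_2))>e_2$. Since $\Phi(e)=O(e^2)$, there is $e_1\in(0,e_2)$ with $\Psi^j(\Phi(e_1))<e_1$.

By continuity, the same formula satisfies both strict inequalities for all $q$ close to 1. It is then an amplifier, with $a=1-e_2$ and $a'=1-e_1$. Thus $\limsup_{q\to1}\bar p(q)\le1/(n+1)=2/(r+1)$, which matches the lower bound.
\end{proof}

As $q\to1$, $p_*$ tends to $2/(A+1)$, which is larger than $2/(r+1)$. Hence the assumption of independent draws from one distribution cannot be removed from Theorem \ref{main}(a).

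\section{Concluding Remarks}

We determined the least critical point of the information cascade transition over all admissible sampling networks. The mean-field point $p_c$ is where $F$ acquires a second fixed point. The least critical point $p_*$ is where $F(z)/z$ stops being decreasing. The two agree in the symmetric limit $q\to1/2$ and differ for every $q\in(1/2,1)$. Table \ref{tab} summarizes the results.

\begin{table}[h]
\caption{Critical points of the cascade transition. The numerical values are for $r=3$. All sampling networks are assumed admissible.}
\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Networks & Critical point & $q=0.6$ & $q\to1$\\ \hline
Sampling, $\chi_t\log t\to0$ & $p_c$ & $0.781$ & $8/9$\\ \hline
Sampling, least value & $p_*=2q/(2q+A-1)$ & $0.706$ & $4/5$\\ \hline
Fixed, infimum & $\bar p(q)$ & in $[3/8,12/17]$ & $1/2$\\ \hline
\end{tabular}
\end{center}
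\end{table}

These results are consistent with the calculations of \cite{HM16,HNM}. In the BA model a hub has a large degree, but its share of the attention of a late voter vanishes. To lower the critical point of a sampling network, attention must remain concentrated, and at each $p>p_*$ hubs of bounded size are enough. The networks that we construct are designed for this purpose, and we do not claim that a typical network attains $p_*$.

In the cascades below $p_c$, the limiting correct ratio depends on the first votes. We have not shown that most voters are wrong in the lower peak, and this is impossible when $(1-p)q>1/2$. The exact value of $\bar p(q)$ for fixed $q<1$ also remains open.

\appendix

\section{Proof of Lemma \ref{ratio}}

Define
\[
\Gamma(w)=F(w)-wF'(w)=-\Delta+p\,h(w),\qquad h(w)=\frac{A-1}2+\pi(w)-w\pi'(w).
\]
We have $h(1/2)=0$ and $h'(w)=-w\pi''(w)$. Hence $h$ is strictly decreasing on $[0,1/2]$ and strictly increasing on $[1/2,1]$. Also $h''(1/2)=4nA>0$. By compactness, there is $c_0\in(0,1]$, depending only on $r$, such that
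\[
h(w)\ge c_0(w-1/2)^2\qquad(0\le w\le1).
\]
Since $(F(w)/w)'=-\Gamma(w)/w^2$, the first assertion follows.

For the second, we may assume by continuity that $z>0$ and $0<x<1$. Let $V$ be uniform on $[1/z,1/((1-x)z)]$. This interval has length $x/((1-x)z)\ge x$. The substitution $v=1/w$ gives
\[
F((1-x)z)-(1-x)F(z)=(1-x)z\int_{(1-x)z}^z\frac{\Gamma(w)}{w^2}\,dw=x\,\E\Gamma(1/V).
\]
With probability at least $1/2$, we have $|V-2|\ge x/4$, and then $|1/V-1/2|\ge x/18$. Thus $\E h(1/V)\ge\gamma x^2$ with $\gamma=c_0/648$. Since $F(0)\le F(z)\le1$,
\[
1-\frac{F((1-x)z)}{F(z)}=x+\frac{x\Delta-xp\,\E h(1/V)}{F(z)}\le x+\frac{\Delta_+}{F(0)}\,x-p\gamma x^3 .
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{gen}}

By Hoeffding's inequality, $Y_g$ differs from its conditional expectation by more than $\epsilon$ with probability at most $2\exp(-2\epsilon^2Ng)$. By the Borel--Cantelli lemma, $Y_g-G(Y_{g-1})\to0$ almost surely. Since $G(0)>0$, the polynomial $G$ has finitely many fixed points.

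Suppose that $\liminf Y_g<\limsup Y_g$, and choose $y$ strictly between them with $G(y)\ne y$. If $G(y)<y$, then for large $g$ the inequality $Y_{g-1}\le y$ implies $Y_g\le y$. The sequence is then eventually at most $y$, a contradiction. The case $G(y)>y$ is symmetric. Hence $Y_g$ converges, and its limit is a fixed point.

Now take $N\ge M/\eta$ so large that $\sum_{g\ge1}2\exp(-2\eta^2Ng)\le1/4$. With probability at least $3/4$, we have $|Y_g-G(Y_{g-1})|\le2\eta$ for all $g$. On this event, Eq.~(\ref{bist}) and the monotonicity of $G$ give the last two assertions by induction. \qed

\section{Proof of Lemma \ref{amp}}

The polynomial $T(z)-z$ changes sign from negative to positive at some $z_0\in(0,1)$. Choose $\delta>0$, with $z_0\pm\delta\in(0,1)$, so that it is negative on $[z_0-\delta,z_0)$ and positive on $(z_0,z_0+\delta]$. Put
\[
\epsilon_0=(1-p)(1-q),\qquad\theta=\min(z_0,1-z_0),\qquad\eta=\epsilon_0^{2r}\delta/2 .
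\]
The orbits of $z_0\pm\theta\eta$ are monotone and converge to fixed points outside $[z_0-\delta,z_0+\delta]$. We can therefore fix $L\ge1$ such that the $L$-th iterate satisfies
\[
T^L(z_0+\theta\eta)-T^L(z_0-\theta\eta)\ge2\delta .
\]

For $s\in[\eta,1-\eta]$, we define a random community attached to a pool. It begins with $2r$ leaders, labelled $(b,j)$ with $b\in\{0,1\}$ and $1\le j\le r$. Each leader refers to $r$ members of the pool. The leaders are followed by the formula for $T^L$, ordered from the leaves to the root.

Each input of this formula is independently replaced by a member of the pool with probability $\theta$, by the constant 1 with probability $z_0-\theta s$, and by the constant 0 with probability $1-z_0-\theta(1-s)$. After that, every constant $b$ in a $j$-th slot is replaced by a reference to the leader $(b,j)$. The members of the pool used by one community are taken to be distinct. Each voter then has $r$ distinct references.

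Let $G_s(y)$ be the probability that the root is correct when the members of the pool have independent votes with mean $y$. It is a polynomial in $(s,y)$, is nondecreasing in $y$, and takes values in $[\epsilon_0,1-\epsilon_0]$. With probability at least $\epsilon_0^{2r}$, every leader $(b,j)$ is an independent and votes $b$. This event is independent of the pool and of the rest of the community. Given it, the inputs of the formula are independent with mean $z_0+\theta(y-s)$. On its complement, the root is still monotone in the votes of the pool. Hence
\[
G_s(s+\eta)-G_s(s-\eta)\ge2\epsilon_0^{2r}\delta=4\eta .
\]
The continuous function $\frac12[G_s(s+\eta)+G_s(s-\eta)]-s$ is positive at $s=\eta$ and negative at $s=1-\eta$, because $\eta<\epsilon_0$. Fix a zero $s$ and put $y_\pm=s\pm\eta$. Then $G_s(y_-)\le y_--\eta$ and $G_s(y_+)\ge y_++\eta$. Thus Eq.~(\ref{bist}) holds with $\eta/3$ in place of $\eta$.

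Let generation 0 consist of $n_0=N$ independents. Generation $g\ge1$ consists of $Ng$ independently constructed communities. Their pool is generation 0 if $g=1$, and the set of roots of generation $g-1$ otherwise. Each community samples its members of the pool uniformly without replacement. The pool has at least $Ng/2$ members, and a community uses a bounded number of them. This sampling therefore differs from sampling with replacement by at most $M/(Ng)$ in total variation, where $M$ does not depend on $N$ or $g$. For large $N$, Lemma \ref{gen} applies to the correct ratio $Y_g$ of the roots, with $Y_0$ the ratio of generation 0.

In particular, $Y_g$ converges almost surely. The sizes of the communities are bounded, independent, and identically distributed. The conditional mean of the number of correct votes in a community is a polynomial in $Y_{g-1}$, up to $O(1/g)$. Hoeffding's inequality and the Borel--Cantelli lemma then show that $Z(t)$ converges almost surely.

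Now couple the initial conditions of all ones and all zeros on the same random graph. With probability at least $1/2$, we have $Y^+_g-Y^-_g\ge2\eta$ for all $g$. The roots form a fraction of each generation that is bounded away from zero, and all other votes are ordered. Thus $Z_\infty^+>Z_\infty^-$ on this event.

By Fubini's theorem, there is a realization of the graph on which both limits exist almost surely and differ with positive probability. Each of its voters is referred to only within two generations, so it is a fixed network. Both initial conditions have positive probability, and hence this network has a cascade. \qed

\end{document}
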